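# Small nuclear norm certificates imply exact recovery of randomly oriented matrices by Schatten $p$-quasi-norm minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Exact recovery by Schatten $p$-quasi-norm minimization, $0<p<1$, is usually derived from a uniform null space property. This property fails for matrix completion and for singular Sylvester equations. We prove a transfer theorem for an arbitrary linear operator on matrices of bounded aspect ratio. Suppose that, with high probability, a matrix of rank $R$ with uniformly random singular vectors has a nuclear norm dual certificate whose off-tangent part is below a small constant. Then a randomly oriented matrix of rank at most $cR$, with any prescribed singular values, is with high probability the unique global minimizer of the Schatten $p$-quasi-norm under its measurements. The constants depend only on $p$ and the aspect ratio. We verify the hypothesis for random coefficients in any orthonormal basis and for classes of singular Sylvester and convolution operators. For sufficiently small noise and suitable parameters, we also show that the global minimizer of the regularized problem is the only critical point that a descent method can reach from the nuclear norm solution.

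**Mathematics Subject Classification** 15A60 · 15A83 · 60B20 · 90C26

## 1 Introduction

Let $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^d$ be linear, and suppose that a low-rank matrix $M$ is to be found from $\boldsymbol b=\mathcal A(M)$. We study the problem

$$\min_X\ \|X\|_{*,p}^p:=\sum_i\sigma_i^p(X)\quad\text{s.t.}\quad\mathcal A(X)=\boldsymbol b\tag{1}$$

and its counterpart for noisy data,

$$\min_X\ \mathcal P(X):=\|X\|_{*,p}^p+\frac\lambda2\|\mathcal A(X)-\boldsymbol b\|_2^2.\tag{2}$$

The case $p=1$ is nuclear norm minimization [13]. Exponents $p<1$ are used because they approximate the rank more closely.

Zeng [19] proposed a proximal linearization method (PLM) for (2) with a general operator $\mathcal A$. He proved convergence to a critical point when the nonzero singular values of the iterates are eventually distinct. In his experiments on matrix completion and Sylvester equations, $M$ has generated orthonormal factors and a prescribed distribution of singular values. PLM starts from the nuclear norm solution, and its accuracy hardly depends on that distribution. This leads to two questions. For a general operator, does the success of the nuclear norm imply that $M$ solves (1), whatever its singular values? If so, does PLM find the global minimizer of (2)?

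The first question is understood for *uniform* recovery. If the nuclear norm recovers all matrices of rank at most $r$, then so does (1). This follows from the null space characterizations in [3, 12, 18], which extend a result on sparse vectors [4]. Restricted isometry conditions are given in [10, 18]. However, uniform recovery is impossible once $\ker\mathcal A$ contains a nonzero matrix of rank at most two. One unobserved entry, or one common eigenvalue of $A$ and $-B$ in the operator $X\mapsto AX+XB$, produces such a matrix.

For the nuclear norm, these operators are treated by dual certificates [1, 2, 5, 7], and the optimal sample size for matrix completion is now known [6, 17]. A certificate proves global optimality through convexity, which is lost for $p<1$. Other results for $p<1$ concern prediction error [14], local convergence [8], or convergence to critical points [19]. We know of no earlier result that transfers nonuniform recovery from $p=1$ to a fixed $p<1$ for general operators.

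We prove such a result in Theorem 2.2. Its only hypothesis on $\mathcal A$ is that random singular vectors, at a constant multiple of the target rank, have a sufficiently small certificate with high probability. No logarithm is lost in the rank, and the condition number of $M$ plays no role. The corresponding statement for one fixed pair of singular subspaces is false (Remark 2.3).

The main difficulty is that a large singular value is cheap to perturb, and a competitor might use such a perturbation to remove small singular values. We therefore work one scale at a time. We fix the singular vectors above a given scale and let those below it vary. If competitors exist for many choices of the lower vectors, then many of these competitors nearly agree above that scale. The certificates control the difference of two such competitors, and this gives a contradiction.

Section 2 states the main theorem. Section 3 contains the deterministic estimates, and Sect. 4 completes the proof. Applications, including the consequence for PLM, are in Sect. 5. Section 6 concludes.

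### Notation

The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\mathrm{St}^m_r=\{U\in\mathbb R^{m\times r}:U^\top U=I\}$ and call its elements frames. For frames $U,V$, let $T=\{UY^\top+ZV^\top\}$ be the tangent space. Its orthogonal projector $\mathcal P_T$ satisfies

$$\mathcal P_{T^\perp}H=H-\mathcal P_TH=(I-UU^\top)H(I-VV^\top).$$

For an odd function $\varphi$, the matrix $\varphi[X]$ is obtained by applying $\varphi$ to the singular values in an SVD of $X$. When $\varphi(x)=x^{p/2}$ for $x\ge0$, we write $X^{[p/2]}$. For $g>0$, we use the unitarily invariant norm

$$\|E\|_{[g]}:=\max\{\langle Q,E\rangle:\|Q\|_2\le1,\ \|Q\|_F^2\le g\}\le\min\{\|E\|_*,\sqrt g\|E\|_F\}.$$

Throughout, $0<p<1$ and $m\le n\le am$. The letters $c,C$ denote positive constants that depend only on $p$ and $a$ and may change from line to line.

## 2 Exact recovery

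**Definition 2.1** A pair of frames $(U,V)$ is *$\zeta$-certified* for $\mathcal A$ if

$$|\langle UV^\top,H\rangle|\le\zeta\|\mathcal P_{T^\perp}H\|_*\quad\text{for all }H\in\ker\mathcal A.$$

By duality, this means that some $Y$ in the range of $\mathcal A^*$ has $\mathcal P_TY=UV^\top$ and $\|\mathcal P_{T^\perp}Y\|_2\le\zeta$. For $\zeta=1$, it is exactly the condition that $U\Sigma V^\top$ minimizes the nuclear norm under its measurements.

**Theorem 2.2** *There are $\zeta,c,C>0$, depending only on $p$ and $a$, with the following property. Let $\mathcal A$ be any linear operator on $\mathbb R^{m\times n}$, let $R\le m$, and let $e^{-n}\le\delta\le1$. Suppose that a uniformly random pair in $\mathrm{St}^m_R\times\mathrm{St}^n_R$ is $\zeta$-certified with probability at least $1-\delta^2$.*

*Fix $1\le r\le cR$ and a positive diagonal matrix $\Sigma\in\mathbb R^{r\times r}$. Let $M=U\Sigma V^\top$, where $(U,V)$ is uniformly random in $\mathrm{St}^m_r\times\mathrm{St}^n_r$. Then, with probability at least $1-Cr\delta\log n$, every $X$ with $\mathcal A(X)=\mathcal A(M)$ satisfies*

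$$\|X\|_{*,p}^p\ge\|M\|_{*,p}^p+c\,\big\|X^{[p/2]}-M^{[p/2]}\big\|_F^2.\tag{3}$$

*In particular, $M$ is the unique global minimizer of* (1). *On the same event, $(U,V)$ is $\frac12$-certified and $\mathcal A$ is injective on $T$.*

***Remark 2.3*** A certificate for a fixed pair $(U,V)$ does not suffice, however small the constant $\zeta$ is. Take $M=UV^\top$ and unit vectors $\boldsymbol x\perp U$, $\boldsymbol y\perp V$. Let $\ker\mathcal A$ be spanned by $(r/\zeta)\boldsymbol x\boldsymbol y^\top-M$. Then $(U,V)$ is $\zeta$-certified. However, the feasible matrix $(r/\zeta)\boldsymbol x\boldsymbol y^\top$ has a smaller quasi-norm than $M$ as soon as $r^{1-p}>\zeta^{-p}$.

The proof uses a large parameter $K$ and a small parameter $\alpha$, which are fixed at the end in this order. Until then, the constants $c,C$ do not depend on them.

## 3 Singular value functions at one scale

### 3.1 A family of metrics

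Let $\widehat X=\begin{bmatrix}0&X\\X^\top&0\end{bmatrix}$. Given $X$ and $Y$, take orthonormal eigenbases $(\boldsymbol e_i)$ of $\widehat X$ and $(\boldsymbol e_j')$ of $\widehat Y$, with eigenvalues $x_i$ and $y_j$. Let $\omega$ be the measure with mass $\frac12\langle\boldsymbol e_i,\boldsymbol e'_j\rangle^2$ at $(x_i,y_j)$. Expanding in these bases gives

$$\operatorname{tr}\varphi(\widehat X)\phi(\widehat Y)=2\!\int\!\varphi(x)\phi(y)\,d\omega,\qquad\|\varphi(\widehat X)-\varphi(\widehat Y)\|_F^2=2\!\int\!(\varphi(x)-\varphi(y))^2d\omega.\tag{4}$$

For $t>0$, define

$$\rho_t(X,Y):=\big\|t(t^2I+XX^\top)^{-1/2}(X-Y)(t^2I+Y^\top Y)^{-1/2}\big\|_F.\tag{5}$$

The nonzero singular values of the matrix in (5) are the sines of the nonzero principal angles between the graphs $\{(t\boldsymbol v,X\boldsymbol v)\}$ and $\{(t\boldsymbol v,Y\boldsymbol v)\}$. Hence $\rho_t$ is a metric; see [15] for principal angles. It is invariant under transposition of both arguments. For scalars,

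$$\rho_t(x,y)=|\sin(\arctan(x/t)-\arctan(y/t))|,$$

and the expansion used for (4) gives $\rho_t(X,Y)^2=\int\rho_t(x,y)^2d\omega$.

**Lemma 3.1** *The following hold.*

1. *$\rho_t(X,Y)^2\le\operatorname{rank}(X-Y)$. If $\|X-Y\|_{[g]}\le tg$, then $\rho_t(X,Y)^2\le g$.*
2. *$\rho_t((I+N)Y,Y)\le\|N\|_F$, and likewise for right multiplication.*
3. *If $\|Z\|_2\le t$, then $\r\rho_t(X+Z,Y+Z)\le3\rho_t(X,Y)$.*

***Proof*** Put $q_i=\min\{1,\sigma_i(X-Y)/t\}$ and $S=\sum q_i^2$. By (5), $\rho_t^2\le S$. If $S>g$, a test matrix with singular values $\sqrt{g/S}\,q_i$ gives $\|X-Y\|_{[g]}\ge t\sqrt{gS}>tg$. This proves part 1. Part 2 is immediate from (5). Part 3 follows from $t^2I+XX^\top\preceq3(t^2I+(X+Z)(X+Z)^\top)$ and the analogous inequality for $Y$. □

### 3.2 Decomposition of the quasi-norm

Let $K\ge16$. Let $\chi$ be the continuous function that equals $1$ on $[2/K,K/4]$, vanishes outside $[1/K,K/2]$, and is linear on the two remaining intervals. Define an even function $f$ by

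$$f(0)=0,\qquad f'(x)=\frac{2x}{1+x^2}\chi(|x|).$$

Put $f_t(x)=f(x/t)$ and $F_t(X)=\sum_if_t(\sigma_i(X))$. For some $\kappa=\kappa(p,K)>0$,

$$\int_0^\infty F_t(X)\,t^{p-1}dt=\kappa\|X\|_{*,p}^p.\tag{6}$$

The function $f$ is nondecreasing on $[0,\infty)$, with $0\le f\le2\log K$, $|f'|\le1$ and $|f''(x)|\le C/(1+x^2)$ almost everywhere. Moreover, $\nabla F_t(X)=f_t'[X]$. Interlacing and (4) give

$$|F_t(X)-F_t(Y)|\le2\log K\cdot\operatorname{rank}(X-Y),\tag{7}$$

$$t\|\nabla F_t(X)\|_2\le1,\qquad t\|\nabla F_t(X)-\nabla F_t(Y)\|_F\le C\rho_t(X,Y).\tag{8}$$

From now on, $s\in2^{\mathbb Z}$ and $I_s=[s/(2K),s/K]$. For $t\in I_s$, the function $f_t$ is constant on $[s/2,\infty)$.

The next lemma shows that a compression cannot move a matrix far without decreasing $F_t$.

**Lemma 3.2** *Let $Y=P_1XP_2$, where $P_1,P_2$ are orthogonal projectors. For $t\in I_s$,*

$$\rho_t(X,Y)^2\le2\big(F_t(X)-F_t(Y)\big)+C\rho_s(X,Y)^2+CK^{-2}\rho_{t/K}(X,Y)^2.$$

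***Proof*** First let $P_1=I$. Put $Z=X-Y$, so that $XX^\top=YY^\top+ZZ^\top$, and put $W_\tau=Z^\top(\tau^2I+YY^\top)^{-1}Z$. Define

$$\Lambda_\tau(x)=\log(1+x^2/\tau^2),\qquad\Phi_\tau(x)=x^2/(\tau^2+x^2).$$

For a scalar function $\varphi$, write $\Delta\varphi=\sum_i[\varphi(\sigma_i(X))-\varphi(\sigma_i(Y))]$. By (5) and the Woodbury and determinant identities,

$$\rho_\tau^2=\operatorname{tr}W_\tau(I+W_\tau)^{-1},\qquad\Delta\Lambda_\tau=\log\det(I+W_\tau),$$

$$\Delta\Phi_\tau=\tau^2\operatorname{tr}\big[(I+W_\tau)^{-1}Z^\top(\tau^2I+YY^\top)^{-2}Z\big]\le\rho_\tau^2.$$

Since $W_t\succeq W_s$ and $\log(1+w)-w/(1+w)$ is increasing, we have $\rho_t^2-\rho_s^2\le\Delta(\Lambda_t-\Lambda_s)$. On $[0,\infty)$,

$$(\Lambda_t-\Lambda_s)'\le25K^{-2}\Phi_{t/K}'+f_t'+65\Phi_s'.$$

Indeed, the three nonnegative terms on the right suffice on $[0,2t/K]$, $[2t/K,Kt/4]$ and $[Kt/4,\infty)$, respectively. Since $\sigma_i(X)\ge\sigma_i(Y)$, integration gives

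$$\rho_t^2\le F_t(X)-F_t(Y)+66\rho_s^2+25K^{-2}\rho_{t/K}^2.$$

In general, put $Y_1=XP_2$. Multiplying the matrix in (5) on the right by $I-P_2$ shows that $\rho_\tau(X,Y_1)\le\rho_\tau(X,Y)$. Hence $\rho_\tau(Y_1,Y)\le2\rho_\tau(X,Y)$. Apply the one-sided estimate to $(X,Y_1)$ and to $(Y_1^\top,Y^\top)$, and use the triangle inequality. □

**Lemma 3.3** *For $t\in I_s$,*

$$F_t\big((I+N_1)Y(I+N_2)^\top\big)\ge F_t(Y)+\langle\nabla F_t(Y),N_1Y+YN_2^\top\rangle-C\log K\,(\|N_1\|_F^2+\|N_2\|_F^2).$$

***Proof*** The even function $h(x)=xf_t'(x)$ satisfies $0\le h\le2$. It is a product of two bounded functions: the upper cutoff in $\chi$, which is $C$-Lipschitz for $\rho_s$, and a factor that is $C$-Lipschitz for $\rho_t$. The diagonal blocks of $h(\widehat Y)$ are $\nabla F_t(Y)Y^\top$ and $\nabla F_t(Y)^\top Y$. By (4) and Lemma 3.1, each block changes by at most $C\|N\|_F$ in Frobenius norm when $Y$ is replaced by $(I+N)Y$. It therefore suffices to treat one factor $I+N$.

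Suppose that $\|N\|_2\le1/2$, and put $Y_\theta=(I+\theta N)Y$ for $0\le\theta\le1$. Then

$$\frac d{d\theta}F_t(Y_\theta)=\big\langle\nabla F_t(Y_\theta)Y_\theta^\top,\ N-\theta N^2(I+\theta N)^{-1}\big\rangle\ge\langle\nabla F_t(Y)Y^\top,N\rangle-C\|N\|_F^2.$$

For general $N$, remove its singular values larger than $1/2$. The removed part has rank at most $4\|N\|_F^2$ and nuclear norm at most $2\|N\|_F^2$. Now use (7). □

### 3.3 Reduction to one scale

Let $\omega$ be the measure associated with $(X,M)$. Define $G=\|X^{[p/2]}-M^{[p/2]}\|_F^2$ and

$$e_X(t)=\int\Big(\frac{(x-y)^2}{t^2+x^2+y^2}+\mathbf 1_{\{y=0\}}\min\{|x|/t,1\}\Big)d\omega,\qquad g_s(X)=\sup_{\ell=0,1,\dots}2^{\ell p/2}e_X(2^\ell s).$$

The function $e_X$ is nonincreasing, and $\rho_t(X,M)^2\le e_X(t)$.

Up to constant factors, the integrand of $G$ in (4) is $(x-y)^2\max\{|x|,|y|\}^{p-2}$. Integrating or summing over the scale for each fixed $(x,y)$ gives

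$$cG\le\int_0^\infty\rho_t(X,M)^2t^{p-1}dt\le CG,\qquad\sum_ss^pg_s(X)\le C\sum_ss^pe_X(s)\le CG.\tag{9}$$

For the middle inequality on the right, bound the supremum over $\ell$ by the sum.

Let $\operatorname{av}_s$ denote the average over $t\in I_s$ with weight $t^{p-1}$. For a constant $C_0$ independent of $K$, consider the inequality

$$\operatorname{av}_s\Big[F_t(X)-F_t(M)-\tfrac18\rho_t(X,M)^2+C_0K^{-2}\rho_{t/K}(X,M)^2\Big]\ge-C_0\,g\log K.\tag{10}$$

**Lemma 3.4** *Let $K$ be sufficiently large in terms of $p$ and $C_0$. If* (10) *holds for every $s$ with $g=2g_s(X)$, then $\kappa(\|X\|_{*,p}^p-\|M\|_{*,p}^p)\ge cG$.*

***Proof*** Multiply (10) by $\int_{I_s}t^{p-1}dt$, which is at most $C(s/K)^p$, and sum over $s$. By (6) and (9),

$$\kappa(\|X\|_{*,p}^p-\|M\|_{*,p}^p)\ge\big(c-CC_0K^{p-2}-CC_0K^{-p}\log K\big)G.\qquad\square$$

Call $s$ *active* if $M$ has a singular value in $[s/(2K^2),s]$. There are at most $Cr\log K$ active scales, and they depend only on $\Sigma$.

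**Lemma 3.5** *Let $g\ge g_s(X)$. If $g\ge n$ or $s$ is not active, then* (10) *holds with an absolute constant $C_0$.*

***Proof*** If $g\ge n$, use $0\le F_t\le2n\log K$ and $\rho_t^2\le n$. Suppose that $s$ is not active. By (4), it suffices to prove

$$f_t(x)-f_t(y)\ge\tfrac18\rho_t(x,y)^2-CK^{-2}\rho_{t/K}(x,y)^2-C\log K\,\rho_s(x,y)^2$$

when $|y|\le t/K$ or $|y|>s$. There are four cases.

- If $|y|\le t/K$ and $|x|\le4t/K$, then $f_t(y)=0$ and $\rho_t^2\le34K^{-2}\rho_{t/K}^2$.
- If $|y|\le t/K$ and $|x|>4t/K$, then $f_t(y)=0$ and $f_t(x)\ge\frac38\min\{x^2/t^2,1\}\ge\frac18\rho_t^2$.
- If $|y|>s$ and $|x|\ge s/2$, then $f_t(x)=f_t(y)$ and $\rho_t^2\le10\rho_s^2$.
- If $|y|>s$ and $|x|<s/2$, then $\rho_s^2\ge1/10$. □

### 3.4 Active scales

Fix an active $s$ and write

$$M=M_1+M_2,\qquad M_i=U_i\Sigma_iV_i^\top,$$

where $\Sigma_1$ contains the $k$ singular values larger than $s$. Thus $0\le k<r$. We call $(U_1,V_1)$ the *upper pair* and $\xi=(U_2,V_2)$ the *lower pair*. Let $T_1$ be the tangent space of the upper pair.

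We keep the upper pair fixed and let the lower pair vary over frames orthogonal to it. The distance $\|\xi-\eta\|$ between lower pairs is the Euclidean one. Define the deterministic diagonal matrix

$$Q_s=\frac s{2K}\operatorname{av}_sf_t'[\Sigma_2],\qquad\text{so that}\quad\|Q_s\|_2\le1.$$

**Lemma 3.6** *If $\rho_s(Z,M_1)^2\le9g$, then*

$$Z=L+(U_1+B_1)A(V_1+B_2)^\top+J,\tag{11}$$

*where $J\in T_1^\perp$, all singular values of $A\in\mathbb R^{k\times k}$ are at least $s/2$, and*

$$\operatorname{rank}L+\|B_1\|_F^2+\|B_2\|_F^2+s^{-2}\|J\|_F^2+s^2\|A^{-1}-\Sigma_1^{-1}\|_F^2\le Cg.$$

*For $Z=M_1$, one may take $J=0$.*

***Proof*** Consider the graphs of $Z$ and $M_1$ at scale $s$, with principal vectors $\boldsymbol z_i$ and $\boldsymbol z_i^0$. At most $Cg$ principal angles exceed $\pi/12$. For these indices, replace $\boldsymbol z_i$ by $\boldsymbol z_i^0+\theta(\boldsymbol z_i-\boldsymbol z_i^0)$.

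The resulting subspace is the graph of a matrix unless a certain determinant vanishes. This determinant is a polynomial in $\theta$ that is nonzero at $\theta=1$. For a suitable small $\theta>0$, we therefore obtain the graph of a matrix $Z-L$ with $\operatorname{rank}L\le Cg$. All its principal angles are at most $\pi/12$, and none has increased.

Split the input and output coordinates as $(\boldsymbol a_1,\boldsymbol a_2)$ and $(\boldsymbol b_1,\boldsymbol b_2)$, according to $V_1$, $U_1$ and their complements. The graph of $M_1$ is also the graph of

$$\Pi_0=\operatorname{diag}(s\Sigma_1^{-1},0):(\boldsymbol b_1,\boldsymbol a_2)\mapsto(\boldsymbol a_1,\boldsymbol b_2),$$

and $\|\Pi_0\|_2\le1$. Hence the graph of $Z-L$ is the graph of a map $\Pi$ in these coordinates, with $\|\Pi\|_2\le\tan(\pi/4+\pi/12)=\sqrt3$. Formula (5) for $\rho_1(\Pi,\Pi_0)$ gives $\|\Pi-\Pi_0\|_F^2\le Cg$.

The block $\Pi_{11}$ is invertible, since zero input must give zero output. Solving for $(\boldsymbol b_1,\boldsymbol b_2)$ yields

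$$Z-L=\begin{bmatrix}I\\\Pi_{21}\end{bmatrix}s\Pi_{11}^{-1}\begin{bmatrix}I&-\Pi_{12}\end{bmatrix}+\begin{bmatrix}0&0\\0&s\Pi_{22}\end{bmatrix}.$$

This is (11). □

The following criterion proves (10) by comparing $H=X-M$ with a second perturbation $H'$.

**Proposition 3.7** *Let $X=M+H$ with $\rho_s(X,M)^2\le g$. Let $\rho_s(M_1+H',M_1)^2\le9g$, and let $J$ be given by* (11) *for $Z=M_1+H'$. Let $\eta=(\widetilde U_2,\widetilde V_2)$ be a lower pair with $\|\xi-\eta\|^2\le C_1g$. Denote by $P_1,P_2$ the projectors onto the ranges of $[U_1\ \widetilde U_2]$ and $[V_1\ \widetilde V_2]$, and put*

$$E=P_1(J+H-H')P_2.$$

*Suppose that*

$$\|E\|_{[g]}\le K^{-3}sg,\qquad|\langle\widetilde U_2Q_s\widetilde V_2^\top,E\rangle|\le K^{-3}sg.\tag{12}$$

*Then* (10) *holds, provided that $C_0$ and $K$ exceed constants depending only on $C_1$.*

***Proof*** In this proof, $C$ may depend on $C_1$. Put

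$$X^\dagger=X-L-E,\qquad M^\dagger=P_1X^\dagger P_2,\qquad Y=U_1AV_1^\top+M_2.$$

Since $X=(M_1+H')+M_2+(H-H')$, equation (11) gives

$$M^\dagger=P_1\big[(U_1+B_1)A(V_1+B_2)^\top+M_2\big]P_2=(I+N_1)Y(I+N_2)^\top,$$

where

$$N_1=P_1B_1U_1^\top-(I-P_1)U_2U_2^\top,\qquad N_2=P_2B_2V_1^\top-(I-P_2)V_2V_2^\top.$$

Both matrices satisfy $\|N_i\|_F^2\le Cg$.

Let $t\in I_s$. Since $f_t$ is constant above $s/2$, we have $F_t(Y)=F_t(M)$ and $\nabla F_t(Y)=U_2f_t'[\Sigma_2]V_2^\top$. The linear term in Lemma 3.3 is therefore at least

$$-2\|(I-P_1)U_2\|_F^2-2\|(I-P_2)V_2\|_F^2\ge-Cg.$$

Consequently,

$$F_t(M^\dagger)\ge F_t(M)-Cg\log K.\tag{13}$$

Exchanging input and output in the graphs gives $\rho_\tau(Y,M)\le\tau\|A^{-1}-\Sigma_1^{-1}\|_F$. Together with Lemma 3.1 and (12), this shows that

$$\rho_\tau(M^\dagger,M)^2+\rho_\tau(X^\dagger+\theta E,X)^2\le Cg\qquad(t/K\le\tau\le s,\ 0\le\theta\le1).$$

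Lemma 3.2 and the triangle inequality now give

$$F_t(X^\dagger)-F_t(M^\dagger)\ge\tfrac14\rho_t(X,M)^2-CK^{-2}\rho_{t/K}(X,M)^2-Cg.\tag{14}$$

By (8), the matrix $t\big(\nabla F_t(X^\dagger+\theta E)-\widetilde U_2f_t'[\Sigma_2]\widetilde V_2^\top\big)$ has spectral norm at most $2$ and Frobenius norm at most $C(\rho_t(X,M)+\sqrt g)$. Integrating in $\theta$ and using the first bound in (12), we obtain

$$F_t(X-L)-F_t(X^\dagger)\ge\langle\widetilde U_2f_t'[\Sigma_2]\widetilde V_2^\top,E\rangle-CK^{-2}\big(g+\rho_t(X,M)^2\big).\tag{15}$$

By the second bound in (12), the first term on the right has average at least $-g$. Finally, (7) gives $F_t(X)\ge F_t(X-L)-Cg\log K$. Add this to (13)–(15) and average over $I_s$. □

It remains to estimate the difference of two competitors. Let $|D|_{\eta,\eta'}$ be the nuclear norm of $D$ after projection, on each side, onto the orthogonal complement of the span of the upper pair, $\eta$ and $\eta'$. Put $|D|_\eta=|D|_{\eta,\eta}$. Then $|D|_{\eta,\eta'}\le|D|_\eta$ and $|D|_\xi=\|\mathcal P_{T^\perp}D\|_*$. Define

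$$\psi_t(x)=\max\{-t,\min\{x,t\}\},\qquad S_t(X)=X-\psi_t[X].$$

**Lemma 3.8** *Let $M,M'$ have the same singular values and upper pair, and lower pairs $\xi,\xi'$. Put $X=M+H$, $X'=M'+H'$, $D=H-H'$ and $\Delta=S_t(X)-S_t(X')$. Suppose that $t\ge2s$ and $e_X(t),e_{X'}(t)\le\gamma$, where $e_{X'}$ is computed relative to $M'$. Then, for all lower pairs $\eta,\eta'$,*

$$\|D-\Delta\|_F\le12t\sqrt\gamma,\qquad\|\mathcal P_{T_1^\perp}\Delta\|_*\le C\sqrt\gamma\|D\|_F+Ct\gamma,\tag{16}$$

$$|D|_{\eta,\eta'}\le C\sqrt\gamma\|D\|_F+Ct\sqrt\gamma\,\big(\sqrt\gamma+\|\xi-\eta\|+\|\xi'-\eta'\|\big).\tag{17}$$

***Proof*** Put $W=\psi_t[X]-\psi_t[M]$, and define $W'$ likewise. Since $S_t(M)=S_t(M')$, we have $D=\Delta+W-W'$. Treating $\max\{|x|,|y|\}\le2t$ and its complement separately, one checks that

$$(\psi_t(x)-\psi_t(y))^2\le\frac{36t^2(x-y)^2}{t^2+x^2+y^2}.$$

Thus $\|W\|_F,\|W'\|_F\le6t\sqrt\gamma$ by (4). This proves the first bound.

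Let $P$ project onto the column space of $S_t(X)$, and let $P'$ project onto the row space of $S_t(X')$. Then $\Delta=P\Delta+(I-P)\Delta P'$. Moreover,

$$\|(I-U_1U_1^\top)P\|_F^2\le2\omega\{|x|>t,\ |y|\le s\}\le18\gamma,$$

and the same bound holds for $\|P'(I-V_1V_1^\top)\|_F^2$. Now $\|YZ\|_*\le\|Y\|_F\|Z\|_F$ gives the second bound in (16).

If $\boldsymbol x_i,\boldsymbol y_i$ are the singular vectors of $X$, then

$$|W|_\xi\le\tfrac12\sum_i\psi_t(\sigma_i(X))\big(\|(I-UU^\top)\boldsymbol x_i\|_2^2+\|(I-VV^\top)\boldsymbol y_i\|_2^2\big)\le t\gamma,$$

by the second term in the definition of $e_X$. Also, $|W|_\eta\le|W|_\xi+C\|\xi-\eta\|\,\|W\|_F$. These estimates and their counterparts for $W'$ give (17). □

## 4 Probabilistic analysis

Assume the hypothesis of Theorem 2.2 with $\zeta=\alpha^2$ and $r\le\alpha^2R$. Put $\nu=\log(1/\delta)$. We may assume that $2\le\nu\le n$, since the theorem is vacuous for $\nu<2$. We use two standard facts.

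**Concentration** [11, Theorem 5.17]. Consider a product of Stiefel manifolds $\mathrm{St}^{n_i}_{j_i}$ with $j_i\le n_i/2$ and $n_i\ge n_0$, with the Euclidean metric. A 1-Lipschitz function deviates from its mean, or from its median, by more than $u$ with probability at most $Ce^{-cn_0u^2}$. In particular, this bounds the measure of the points farther than $u$ from a set of measure at least $1/2$.

**Sudakov's inequality** [9, Corollary 3.2 and Theorem 3.18]. Let $\Xi$ be a standard Gaussian matrix and $\mathscr K$ a bounded set of matrices. Suppose that $\sup_{Z,Z'\in\mathscr K}\langle\Xi,Z-Z'\rangle\le w$ with probability at least $3/4$. Then every $\theta$-separated subset of $\mathscr K$ has at most $\exp(Cw^2/\theta^2)$ elements.

### 4.1 Consequences of the certificates

**Lemma 4.1** *Let $P_1,P_2$ be random orthogonal projectors of rank at most $R$, and let $Y=P_1YP_2$ be a random matrix of rank at most $R/2$. Suppose that their joint law is invariant under the left and right orthogonal groups. Then, with probability at least $1-4\delta^2$,*

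$$|\langle Y,D\rangle|\le\zeta\|Y\|_2\,\|(I-P_1)D(I-P_2)\|_*\quad\text{for all }D\in\ker\mathcal A.$$

***Proof*** By invariance, it suffices to treat a uniformly random rotation of a fixed triple. Enlarge both projectors to rank $R$, and scale so that $\|Y\|_2=1$.

For $0\le\sigma\le1$, each of $\operatorname{diag}(\sigma,\sigma)$ and $\operatorname{diag}(\sigma,-\sigma)$ is an average of two orthogonal matrices. Hence $\operatorname{diag}(\sigma,0)$ is an average of four. Pair each nonzero singular value of $Y$ with a zero one, and write each remaining zero as an average of signs. This expresses $Y$ as an average of four products $\mathsf U\mathsf V^\top$ of $R$-frames spanning the enlarged ranges. After the rotation, each of these four pairs is uniformly distributed. Apply the hypothesis to each. □

Let $\Xi$ be an independent standard Gaussian $m\times n$ matrix. Apply the lemma to $Y=\mathcal P_T\Xi$, with the spaces spanned by $Y$ and $(U,V)$. By Markov's inequality, for all $(U,V)$ outside an event of probability $4\delta$, the bound

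$$|\langle\Xi,\mathcal P_TD\rangle|\le2\zeta\|\Xi\|_2\|\mathcal P_{T^\perp}D\|_*$$

holds on $\ker\mathcal A$ with conditional probability at least $1-\delta$. Also, $\|\Xi\|_2\le4\sqrt n$ with probability at least $1-e^{-2n}$. For fixed $D$, the variable $\langle\Xi,\mathcal P_TD\rangle$ is Gaussian. The lower bound for its tail therefore gives

$$\|\mathcal P_TD\|_F\le C\zeta\sqrt{n/\nu}\,\|\mathcal P_{T^\perp}D\|_*\quad\text{for all }D\in\ker\mathcal A.\tag{18}$$

For each active $s$, the lemma also gives, with probability at least $1-4\delta^2$,

$$|\langle U_2Q_sV_2^\top,D\rangle|\le\zeta\|\mathcal P_{T^\perp}D\|_*\quad\text{for all }D\in\ker\mathcal A.\tag{19}$$

**Lemma 4.2** *Let $g_*=c_*\nu/n$, where $c_*>0$ is a sufficiently small constant. Assume* (18), *let $s$ be active, and let $X=M+H$ with $H\in\ker\mathcal A$.*

1. *If $t\ge2s$ and $e_X(t)\le\gamma\le g_*$, then $\|H\|_F\le t\sqrt\gamma$.*
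2. *If* (19) *holds, $g_s(X)\le g_*$ and $\alpha\le cK^{-3}$, then* (10) *holds with $g=g_s(X)$.*

***Proof*** Apply (17) with $H'=0$ and all lower pairs equal to $\xi$. This gives $|H|_\xi\le C\sqrt\gamma\|H\|_F+Ct\gamma$. By (18), $\|H\|_F\le C\sqrt{n/\nu}\,|H|_\xi$. For small $c_*$, we conclude that

$$|H|_\xi\le Ct\gamma,\qquad\|H\|_F\le t\sqrt\gamma,\qquad\|\mathcal P_TH\|_F\le\zeta t\sqrt\gamma.$$

For part 2, we may assume that $X\ne M$. Take $t=2s$ and $\gamma=g_s(X)$. These bounds and (19) verify (12) with $H'=0$, $J=0$ and $\eta=\xi$. □

### 4.2 Clustering of competitors

Fix an active $s$. Given the upper pair, let $\mathbb P$ be the uniform law of the lower pair. Put $R_0=\lfloor R/2\rfloor$. We introduce the following variables, which are independent given the upper pair:

- a lower pair $\eta'$ with law $\mathbb P$;
- uniformly random $R_0$-frames $\bar U\perp U_1$ and $\bar V\perp V_1$;
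- uniformly random $O_1,O_2\in\mathrm{St}^{R_0}_{r-k}$;
- standard Gaussian matrices $\Xi\in\mathbb R^{m\times n}$ and $\bar\Xi\in\mathbb R^{R_0\times R_0}$.

The pair $\eta=(\widetilde U_2,\widetilde V_2):=(\bar UO_1,\bar VO_2)$ has law $\mathbb P$. Consider the following three statements, each for all $D\in\ker\mathcal A$:

$$|\langle\Xi,\mathcal P_{T_1}D\rangle|\le2\zeta\|\Xi\|_2\,|D|_{\eta,\eta'},\tag{20}$$

$$|\langle\bar\Xi,\bar U^\top D\bar V\rangle|\le\zeta\|\bar\Xi\|_2\,|D|_{(\bar U,\bar V),\eta'},\tag{21}$$

$$|\langle\widetilde U_2Q_s\widetilde V_2^\top,D\rangle|\le\zeta\,|D|_{\eta,\eta'}.\tag{22}$$

By Lemma 4.1, each holds with unconditional probability at least $1-4\delta^2$. Call the upper pair *typical* if the conditional probability that one of them fails is at most $10^{-4}$. The upper pair is typical with probability at least $1-C\delta^2$.

Fix a typical upper pair and a number $g>g_*$. Let $\mathscr B$ be the set of lower pairs $\xi$ such that (18) holds and some $H\in\ker\mathcal A$ with $g_s(M+H)\le g$ violates (10). Choose such an $H=H(\xi)$ by measurable selection, and put $X(\xi)=M+H(\xi)$.

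**Lemma 4.3** *Suppose that $\mathbb P(\mathscr B)\ge\delta$ and $\alpha\le c$. Then there is $\mathscr B_0\subseteq\mathscr B$ with $\mathbb P(\mathscr B_0)\ge e^{-Cng}$ such that, for all $\xi,\xi'\in\mathscr B_0$,*

$$\|H(\xi)-H(\xi')\|_F\le26s\sqrt g,\qquad\|\mathcal P_{T_1}(H(\xi)-H(\xi'))\|_F\le2\alpha s\sqrt g.\tag{23}$$

***Proof*** Put $t_\ell=2^{\ell+1}s$ and $\gamma_\ell=2^{-\ell p/2}g$. Then $e_{X(\xi)}(t_\ell)\le\gamma_\ell$ on $\mathscr B$. Let $\ell_0\ge1$ be the first index with $\gamma_{\ell_0}\le g_*$. For a large constant $b$, we construct nested sets $\mathscr B_0\subseteq\dots\subseteq\mathscr B_{\ell_0}=\mathscr B$ with

$$\operatorname{diam}H(\mathscr B_\ell)\le13t_\ell\sqrt{\gamma_\ell},\qquad\mathbb P(\mathscr B_\ell)\ge e^{-bn\gamma_\ell}\,\mathbb P(\mathscr B_{\ell+1})\quad(\ell<\ell_0).$$

The diameter bound also holds for $\ell=\ell_0$, by Lemma 4.2.

Suppose that $\mathscr B_{\ell+1}$ has been constructed, and write $t=t_\ell$, $\gamma=\gamma_\ell$. We have $n\gamma\ge c_*\nu$, and the numbers $\gamma_j$ decay geometrically. Hence

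$$\mathbb P(\mathscr B_{\ell+1})\ge e^{-C(1+b)n\gamma}.\tag{24}$$

Define

$$\Theta(\xi)=\alpha^{-1}\mathcal P_{T_1}H(\xi)+\mathcal P_{T_1^\perp}S_t(X(\xi)),\qquad q=\lceil e^{bn\gamma/4}\rceil.$$

We claim that some ball of radius $t\sqrt\gamma/2$ contains $\Theta(\xi)$ with probability at least $q^{-2}$, conditionally on $\xi\in\mathscr B_{\ell+1}$.

Suppose not. Draw $\xi_1,\dots,\xi_q$ independently from this conditional law. With probability at least $1/2$, the points $\Theta(\xi_i)$ are $t\sqrt\gamma/2$-separated.

With probability at least $0.98$, the matrix $\Xi$ has two properties: $\|\Xi\|_2\le C\sqrt n$, and the pairs $(\eta,\eta')$ satisfying (20) have measure at least $1/2$. Fix such a $\Xi$. By concentration and (24), the probability that some $(\xi_i,\xi_j)$ with $i\ne j$ is farther than $\beta\sqrt\gamma$ from these pairs is at most

$$Cq^2e^{C(1+b)n\gamma}e^{-c\beta^2n\gamma}.$$

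This is at most $0.01$ for a suitable $\beta=\beta(b)$. Outside this event, (16), (17), (20) and the diameter bound for $\mathscr B_{\ell+1}$ give

$$\langle\Xi,\Theta(\xi_i)-\Theta(\xi_j)\rangle\le C\sqrt n\,t\gamma\,\big(1+(1+\beta)\zeta/\alpha\big)\quad\text{for all }i,j.$$

Recall that $\zeta/\alpha=\alpha$. If $\alpha\le1/(1+\beta)$, the right side is at most $C\sqrt n\,t\gamma$, where $C$ does not depend on $b$.

By Fubini's theorem and Markov's inequality, there is a separated sample for which this bound holds with probability at least $3/4$ over $\Xi$. Sudakov's inequality gives $\log q\le Cn\gamma$. This is false for large $b$, so the claim holds.

Let $\mathscr B_\ell$ be the part of $\mathscr B_{\ell+1}$ that $\Theta$ maps into the ball. The measure bound follows from $q^2\le e^{bn\gamma}$. On $\mathscr B_\ell$, the first inequality in (16) gives

$$\|H(\xi)-H(\xi')\|_F\le\|\Theta(\xi)-\Theta(\xi')\|_F+12t\sqrt\gamma\le13t\sqrt\gamma.$$

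Moreover, $\|\mathcal P_{T_1}(H(\xi)-H(\xi'))\|_F\le\alpha t\sqrt\gamma$. This completes the induction. At $\ell=0$ we obtain (23), and the measure bound follows from (24). □

**Proposition 4.4** *For sufficiently large $C_0$ and $K$, where $C_0$ is independent of $K$, and for $\alpha\le cK^{-3}$, we have $\mathbb P(\mathscr B)<\delta$.*

***Proof*** Otherwise, take $\mathscr B_0$ from Lemma 4.3. By concentration and $ng\ge c$, there is a constant $C_1$ with the following property: every set of lower pairs of measure at least $1/2$ contains a point within distance $\sqrt{C_1g}$ of a point of $\mathscr B_0$. The constant $C_1$ does not depend on $C_0$, $K$ or $\alpha$.

*Step 1: the reference competitor.* For at least half of all $\eta'$, the conditional probability that (21) or (22) fails is at most $2\cdot10^{-4}$. Fix such an $\eta'$ and a point $\xi'\in\mathscr B_0$ with $\|\xi'-\eta'\|^2\le C_1g$. Put $H'=H(\xi')$. By Lemma 3.1, $\rho_s(M_1+H',M_1)^2\le9g$. Let $J$ be given by (11) for $M_1+H'$. From now on, $\eta'$, $H'$ and $J$ are fixed.

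If $\xi\in\mathscr B_0$ and $\|\xi-\eta\|^2\le C_1g$, then (17) and (23) show that $D=H(\xi)-H'$ satisfies

$$D\in\ker\mathcal A,\qquad\|D\|_F\le C_2s\sqrt g,\qquad|D|_{\eta,\eta'}\le C_2sg\tag{25}$$

for a constant $C_2$.

*Step 2: a uniform bound for these differences.* Let $\mathscr K$ consist of the matrices $\bar U^\top D\bar V$ with

$$D\in\ker\mathcal A,\qquad\|D\|_F\le C_2s\sqrt g,\qquad|D|_{(\bar U,\bar V),\eta'}\le C_2sg.$$

This set does not depend on $O_1,O_2$, and every $D$ satisfying (25) contributes to it. With probability at least $0.99$ over $(\bar U,\bar V)$, inequality (21) lets us apply Sudakov's inequality with $w=C\zeta\sqrt{R_0}\,sg$. Then $\mathscr K$ has an $\alpha s\sqrt g$-net $\mathscr N\subseteq\mathscr K$ with $\log|\mathscr N|\le C\alpha^2R_0g$.

For $Z\in\mathscr N$, the function $O_1\mapsto\|O_1^\top Z\|_{[g]}$ is $\|Z\|_F$-Lipschitz. Its mean is at most $\sqrt{gr/R_0}\,\|Z\|_F$. Concentration gives

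$$\mathbb E_{O_1}\sup_{Z\in\mathscr K}\|O_1^\top Z\|_{[g]}\le\alpha sg+Cs\sqrt g\Big(\sqrt{gr/R_0}+\sqrt{\log|\mathscr N|/R_0}\Big)\le C\alpha sg.$$

Therefore, with probability at least $0.9$ over $\eta$, every $D$ satisfying (25) also satisfies

$$\|\widetilde U_2^\top D\widetilde V_2\|_{[g]}\le C\alpha sg,\qquad|\langle\widetilde U_2Q_s\widetilde V_2^\top,D\rangle|\le C\alpha sg.\tag{26}$$

The second bound comes from (22).

*Step 3: the fixed matrix $J$.* Since $J\in T_1^\perp$ is fixed and $\|J\|_F^2\le Cs^2g$,

$$\mathbb E\|\widetilde U_2^\top J\widetilde V_2\|_F^2\le C\frac{r^2}{n^2}s^2g,\qquad\mathbb E\langle\widetilde U_2Q_s\widetilde V_2^\top,J\rangle^2=\frac{\|Q_s\|_F^2\|J\|_F^2}{(m-k)(n-k)}\le C\frac rn\,s^2g^2.$$

The last inequality uses $ng\ge c$. As $r/n\le\alpha^2$, the bounds (26) hold with $J$ in place of $D$ with probability at least $0.9$.

*Step 4: the contradiction.* The lower pairs $\eta$ with the properties in Steps 2 and 3 have measure at least $1/2$. Choose one of them and a point $\xi\in\mathscr B_0$ with $\|\xi-\eta\|^2\le C_1g$. Put $D=H(\xi)-H'$. The matrix $E$ of Proposition 3.7 is

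$$E=P_1(\mathcal P_{T_1}D)P_2+\widetilde U_2\widetilde U_2^\top(D+J)\widetilde V_2\widetilde V_2^\top.$$

By (23) and Steps 2 and 3, both quantities in (12) are at most $C\alpha sg\le K^{-3}sg$. Hence $X(\xi)$ satisfies (10), contrary to its choice. □

### 4.3 Proof of Theorem 2.2

Choose $C_0$ as required by Lemmas 3.5 and 4.2 and Proposition 4.4. Then choose $K$ large enough for these results and Lemma 3.4. Finally, choose $\alpha\le cK^{-3}$. All three numbers depend only on $p$ and $a$.

Discard the events on which (18) fails or $(U,V)$ is not $\frac12$-certified. The latter has probability at most $4\delta^2$ by Lemma 4.1. For each active $s$, discard the events on which (19) fails or the upper pair is not typical. Also discard the event $\xi\in\mathscr B$ for each active $s$ and each $g=2^jg_*$ with $j\ge1$ and $g\le2n$. There are at most $Cr\log n$ such pairs $(s,g)$. The total discarded probability is at most $Cr\delta\log n$.

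On the remaining event, let $X$ be feasible. We verify (10) with $g=2g_s(X)$ at every scale.

- If $s$ is not active or $g_s(X)\ge n$, use Lemma 3.5.
- If $s$ is active and $g_s(X)\le g_*$, use Lemma 4.2.
- Otherwise, round $g_s(X)$ up to the next number $2^jg_*$ and use $\xi\notin\mathscr B$.

Lemma 3.4 now gives (3). Injectivity on $T$ follows from (18). □

## 5 Applications

In Sects. 5.1 and 5.2, $M=U\Sigma V^\top$ has rank $r$, arbitrary fixed singular values and uniformly random frames. The two certificate constructions are known. We include them because Theorem 2.2 needs a prescribed small $\zeta$.

### 5.1 Coefficients in an arbitrary basis

**Corollary 5.1** *Let $\{W_i\}$ be any orthonormal basis of $\mathbb R^{m\times n}$, and let $r+\log n\le cn$. Let $\mathcal A$ return $d\ge Cn(r+\log n)\log^2n$ coefficients $\langle W_i,X\rangle$, with indices drawn uniformly and independently of each other and of $M$. Then the conclusions of Theorem 2.2 hold with probability at least $1-Cn^{-2}$.*

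***Proof*** We use the golfing scheme of Gross [5]. Let $R=\lceil C(r+\log n)\rceil$. In this proof, $U,V,T$ refer to random $R$-frames, and $\|Z\|_\infty=\max_i|\langle W_i,Z\rangle|$. Each estimate below fails with probability at most $n^{-12}$.

Concentration, first in $U$ and then in $V$, gives

$$\max_i\|\mathcal P_TW_i\|_F^2\le CR/n,\qquad\|UV^\top\|_\infty\le C\sqrt{R\log n}/n.$$

For a batch of $q\ge CRn\log n$ samples, put $\mathcal RZ=\frac{mn}q\sum\langle W_i,Z\rangle W_i$, with the sum over the batch. The full basis satisfies $\sum_iW_iW_i^\top=nI$ and $\sum_iW_i^\top W_i=mI$. For fixed $Z\in T$, the scalar and matrix Bernstein inequalities [16] give

$$\|Z-\mathcal P_T\mathcal RZ\|_\infty\le\tfrac12\|Z\|_\infty,\qquad\|Z-\mathcal RZ\|_2\le C\sqrt{n^3\log n/q}\,\|Z\|_\infty,\qquad\mathcal P_T\mathcal R\mathcal P_T\succeq\tfrac12\mathcal P_T.$$

Since $\|\mathcal R\|\le mn$, the last bound implies $\|\mathcal P_TH\|_F\le2n\|\mathcal P_{T^\perp}H\|_F$ on $\ker\mathcal A$.

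Use $l=\lceil C\log n\rceil$ batches of sizes $q_j=\lceil CRn\log n\,(1+2^{-j}\zeta^{-2}\log n)\rceil$. Put

$$Z_0=UV^\top,\qquad Z_j=Z_{j-1}-\mathcal P_T\mathcal R_jZ_{j-1},\qquad Y=\sum_{j=1}^l\mathcal R_jZ_{j-1}.$$

Then $\|\mathcal P_{T^\perp}Y\|_2\le\zeta/2$ and $\|UV^\top-\mathcal P_TY\|_F=\|Z_l\|_F\le\zeta/(4n)$. Since $Y\perp\ker\mathcal A$, the pair is $\zeta$-certified.

The joint failure probability is at most $n^{-10}$. By Markov's inequality, with probability at least $1-n^{-2}$ the operator satisfies the hypothesis of Theorem 2.2 with $\delta=n^{-4}$. □

The standard basis gives matrix completion. No incoherence or spectral norm condition on the basis is needed.

### 5.2 Sylvester equations and convolution operators

**Corollary 5.2** *Let $P,Q$ be unitary matrices. Let $\Omega$ be a set of positions with at most $D\ge1$ elements in each row and column. Suppose that $P^*HQ$ is supported on $\Omega$ for every $H\in\ker\mathcal A$. If $D(r+\log n)\le cn$, then the conclusions of Theorem 2.2 hold with probability at least $1-Cn^{-2}$.*

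***Proof*** We use the argument of [2, 7]. Take random frames with $R=\lceil C(r+\log n)\rceil$ columns, and work in the bases $P,Q$. With probability at least $1-n^{-8}$, all their rows have squared norm at most $\mu=CR/n$.

Let $H\in\ker\mathcal A$. Let $Z$ be the matrix of phases of its nonzero entries, and let $\|H\|_1$ be the sum of their moduli. Then $\|Z\|_2\le D$, and every entry of $\mathcal P_TZ$ has modulus at most $3\mu D$. Therefore

$$\|H\|_1=\langle Z,H\rangle\le3\mu D\|H\|_1+D\|\mathcal P_{T^\perp}H\|_*.$$

For small $c$, this gives

$$|\langle UV^\top,H\rangle|\le\mu\|H\|_1\le2\mu D\|\mathcal P_{T^\perp}H\|_*\le\zeta\|\mathcal P_{T^\perp}H\|_*.$$

Apply Theorem 2.2 with $\delta=n^{-4}$. □

The corollary covers $X\mapsto AX+XB$ for all normal matrices $A,B$ whose eigenvalues have multiplicity at most $D$. The spectra of $A$ and $-B$ may coincide. It also covers periodic convolutions whose transfer function has at most $D$ zeros in each row and column. For bounded $D$, the admissible rank is proportional to the dimension.

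### 5.3 Convergence of PLM to the global minimizer

**Corollary 5.3** *Suppose that $\mathcal A$ and $M$ satisfy the conclusions of Theorem 2.2, and fix $1<\theta<2-p$. Let $\boldsymbol b=\mathcal A(M)+\boldsymbol e$ with $\|\boldsymbol e\|_2\le\varepsilon$, and take $\lambda=\varepsilon^{-\theta}$ in* (2). *Let $X_0$ minimize $\|X\|_*+\frac1{2\varepsilon}\|\mathcal A(X)-\boldsymbol b\|_2^2$.*

*For all sufficiently small $\varepsilon>0$, the set $\{X:\mathcal P(X)\le\mathcal P(X_0)\}$ contains exactly one critical point $X_\star$ of $\mathcal P$. It is the unique global minimizer of* (2), *it has rank $r$, and*

$$X_\star=M+(\mathcal A|_T)^\dagger\boldsymbol e+O(\varepsilon^\theta).$$

*The threshold on $\varepsilon$ and the implied constant depend on $\mathcal A$, $M$, $p$ and $\theta$.*

***Proof*** Here constants may depend on these data. The certificate and injectivity on $T$ give $\|M+H\|_*\ge\|M\|_*+c\|H\|_F$ on $\ker\mathcal A$. Hence, for all $H$,

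$$\|M+H\|_*\ge\|M\|_*+c\|H\|_F-C\|\mathcal A(H)\|_2.$$

Comparing $X_0$ with $M$ gives $\|X_0-M\|_F=O(\varepsilon)$. Therefore $\mathcal P(X_0)\le\|M\|_{*,p}^p+O(\varepsilon^p)$. Since $M$ is the unique solution of the noiseless problem (1), compactness shows that the sublevel set shrinks to $M$ as $\varepsilon\to0$.

For $X$ in this set, let $X_r$ be its best rank-$r$ approximation. Put $w=\sum_{j>r}\sigma_j^p(X)$ and $z=\|\mathcal A(X)-\boldsymbol b\|_2$. Injectivity on $T$ gives $\|X_r-M\|_F\le C(z+\varepsilon+w^{1/p})$. Thus

$$w+\tfrac\lambda2z^2\le C(\varepsilon^p+z+w^{1/p}).$$

Since $w\to0$, it follows that $w+\lambda z^2=O(\varepsilon^p)$.

Suppose that $X$ is critical and $\sigma_{r+1}(X)>0$. Stationarity in this singular value gives

$$c\,\varepsilon^{p-1}\le p\,\sigma_{r+1}^{p-1}(X)\le C\lambda z=O(\varepsilon^{(p-\theta)/2}).$$

This is impossible for small $\varepsilon$, because $\theta<2-p$. Hence every critical point in the sublevel set has rank $r$ and is a critical point of $\mathcal P/\lambda$ on the manifold of rank-$r$ matrices.

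On this manifold, $\mathcal P/\lambda$ is smooth in $X$ and in the parameters $(1/\lambda,\boldsymbol e)$. At $(0,0)$, the point $M$ is a nondegenerate minimizer. The implicit function theorem gives a unique nearby critical point, equal to $M+(\mathcal A|_T)^\dagger\boldsymbol e+O(\varepsilon^2+1/\lambda)$. A global minimizer exists, is critical and lies in the sublevel set. It must be this point. □

PLM decreases $\mathcal P$, and it converges to a critical point if the nonzero singular values of its iterates are eventually distinct [19, Proposition 4.1 and Theorem 4.16]. Under that assumption and those of Corollary 5.3, PLM started at $X_0$ therefore converges to the global minimizer of (2), for every positive proximal parameter. To first order, its error is that of least squares with the tangent space known in advance.

## 6 Conclusion

For every linear operator on matrices of bounded aspect ratio, small nuclear norm certificates for random singular vectors imply exact recovery of randomly oriented matrices by Schatten $p$-quasi-norm minimization. The rank is reduced by only a constant factor, and the singular values are arbitrary. Certificate constructions for the convex problem can thus be used to prove global optimality in the nonconvex one.

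The theorem does not say that $p<1$ needs fewer measurements than $p=1$. Its constants are not uniform in $p$, and the noise threshold in Corollary 5.3 is not explicit. We also do not know whether the smallness of the certificate can be dropped, that is, whether nuclear norm recovery at rank $Cr$ alone implies Schatten $p$ recovery at rank $r$.

## References

1. Candès, E.J., Recht, B.: Exact matrix completion via convex optimization. Found. Comput. Math. **9**, 717–772 (2009)
2. Chandrasekaran, V., Sanghavi, S., Parrilo, P.A., Willsky, A.S.: Rank-sparsity incoherence for matrix decomposition. SIAM J. Optim. **21**, 572–596 (2011)
3. Foucart, S.: Concave Mirsky inequality and low-rank recovery. SIAM J. Matrix Anal. Appl. **39**, 99–103 (2018)
4. Gribonval, R., Nielsen, M.: Highly sparse representations from dictionaries are unique and independent of the sparseness measure. Appl. Comput. Harmon. Anal. **22**, 335–355 (2007)
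5. Gross, D.: Recovering low-rank matrices from few coefficients in any basis. IEEE Trans. Inf. Theory **57**, 1548–1566 (2011)
6. Hariri, E.: Optimal matrix completion. arXiv:2611.40571 (2026)
7. Hsu, D., Kakade, S.M., Zhang, T.: Robust matrix decomposition with sparse corruptions. IEEE Trans. Inf. Theory **57**, 7221–7234 (2011)
8. Kümmerle, C., Sigl, J.: Harmonic mean iteratively reweighted least squares for low-rank matrix recovery. J. Mach. Learn. Res. **19**(47), 1–49 (2018)
9. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)
10. Malek-Mohammadi, M., Babaie-Zadeh, M., Skoglund, M.: Performance guarantees for Schatten-$p$ quasi-norm minimization in recovery of low-rank matrices. arXiv:1407.3716 (2014)
11. Meckes, E.S.: The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press, Cambridge (2019)
12. Oymak, S., Mohan, K., Fazel, M., Hassibi, B.: A simplified approach to recovery conditions for low rank matrices. arXiv:1103.1178 (2011)
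13. Recht, B., Fazel, M., Parrilo, P.A.: Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. SIAM Rev. **52**, 471–501 (2010)
14. Rohde, A., Tsybakov, A.B.: Estimation of high-dimensional low-rank matrices. Ann. Stat. **39**, 887–930 (2011)
15. Stewart, G.W., Sun, J.-G.: Matrix Perturbation Theory. Academic Press, Boston (1990)
16. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**, 389–434 (2012)
17. Yan, H., Cao, Y., Tong, Y., Zhang, Q., Lu, C., Hu, X., Zhou, B.: Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894 (2026)
18. Yue, M.-C., So, A.M.-C.: A perturbation inequality for the Schatten-$p$ quasi-norm and its applications to low-rank matrix recovery. arXiv:1209.0377 (2012)
19. Zeng, C.: Proximal linearization methods for Schatten $p$-quasi-norm minimization. Numer. Math. **153**, 213–248 (2023)
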